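# How Many Permutations Does It Take to Fill a Permutohedron?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For large $q$, how many of the $q!$ permutations of $(1,2,\dots,q)$ are needed for their convex hull to contain a given fraction of the volume of the regular permutohedron? The answer is about the fourth root of $q!$. If $N^{1/q}\sim\alpha q^{1/4}$, the fraction filled by $N$ independent random permutations converges to $\Psi(\alpha)$, where $\Psi$ is a continuous, strictly increasing distribution function defined by the integral of a Brownian bridge. The best $N$ points of the permutohedron give the same limit. For every nonconstant vector, $(Cq^{2/5})^q$ random permutations fill almost all of its permutohedron, with $C$ an absolute constant. The exponent $2/5$ cannot be lowered, since it is attained by the vector of normal quantiles. By contrast, Perlman's maximal configuration, which minimizes the largest empty spherical cap, needs only exponentially many permutations.

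## 1. Can a few permutations fill a permutohedron?

Let $\mathcal M=\{\mathbf x\in\mathbb R^q\mid\sum x_i=0\}$. A vector is *ordered* if its components are nondecreasing, and a *configuration* is a nonzero ordered $\mathbf y\in\mathcal M$. For $\omega\in S_q$ write $\omega\mathbf y=(y_{\omega(1)},\dots,y_{\omega(q)})$. The *permutohedron* of $\mathbf y$ is the $(q-1)$-dimensional polytope
$$K(\mathbf y)=\operatorname{conv}\{\omega\mathbf y\mid\omega\in S_q\}.$$

Perlman [P] compared the uniform distribution on the vertices of $K(\mathbf y)$ with the uniform distribution on the circumscribed sphere. He singled out the *regular*, *maximal*, and *normal* configurations, given up to scale by
$$\bar y_k=k-\tfrac{q+1}2,\qquad \hat y_k=\sqrt{(k-1)(q-k+1)}-\sqrt{k(q-k)},\qquad \breve y_k=\Phi^{-1}\big(\tfrac k{q+1}\big),$$
where $\Phi$ is the standard normal distribution function. He showed that $K(\bar{\mathbf y})$ fills an exponentially small part of its ball, and that $\hat{\mathbf y}$ minimizes the largest spherical cap free of vertices. Here the vertices are compared instead with the permutohedron itself.

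*Question 1: How many random permutations of $\mathbf y$ are needed for their convex hull to fill a given fraction of $K(\mathbf y)$? Can well-chosen points do much better? Which configurations are the hardest to fill?*

Let $\omega_1,\dots,\omega_N$ be independent and uniform on $S_q$, and define
$$R_N(\mathbf y)=\frac{\operatorname{Vol}\operatorname{conv}\{\omega_1\mathbf y,\dots,\omega_N\mathbf y\}}{\operatorname{Vol}K(\mathbf y)},\qquad R_N^*(\mathbf y)=\sup_{V\subset K(\mathbf y),\ |V|\le N}\frac{\operatorname{Vol}\operatorname{conv}V}{\operatorname{Vol}K(\mathbf y)}.$$
Thus $R_N\le R_N^*$, and neither depends on the scale of $\mathbf y$.

For random vertices of the $d$-cube, Dyer, Füredi and McDiarmid [DFM] found that the filled fraction jumps from 0 to 1 as $N^{1/d}$ crosses $2/\sqrt e$. Their method has been extended to independent coordinates [GG], to log-concave measures [BGP], and to certain atomic measures [BP]. Exponentially many uniform points also fill a simplex [FPT], whereas the ball requires $d^{(1/2+o(1))d}$ random points of the sphere (Pivovarov [Pi]; see also [BKT]). None of these results applies to random permutations, and we know of no earlier treatment of Question 1.

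The regular configuration is treated in §3, where the common limit of $R_N$ and $R_N^*$ is found. The bound valid for all configurations is proved in §4, and the normal and maximal configurations are treated in §5. The answers are collected in §6. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## 2. Two measures of the cost of covering a point.

Fix a configuration $\mathbf y$. Let $\mathbf X$ be uniform on $K(\mathbf y)$ and $\omega$ uniform on $S_q$.

**Definition 2.1.** The *lower cost* of $\mathbf x\in K(\mathbf y)$ is the Cramér transform
$$I(\mathbf x)=\sup_{\theta\in\mathbb R^q}\big\{\langle\theta,\mathbf x\rangle-\log \mathrm E\,e^{\langle\theta,\omega\mathbf y\rangle}\big\}.$$
Its *upper cost* $J(\mathbf x)$ is the infimum of $\log(q!\max_\omega\nu(\omega))$ over all probability distributions $\nu$ on $S_q$ such that $\mathbf x\in K(\mathbf z)$, where $\mathbf z=\sum_\omega\nu(\omega)\,\omega\mathbf y$. □

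The use of $I$ goes back to [DFM]. By symmetry it controls arbitrary subsets of $K(\mathbf y)$ as well as random ones.

**Lemma 2.2.** Let $\ell$ be real.

(a) $R_N^*(\mathbf y)\le\Pr[I(\mathbf X)\le\ell]+Ne^{-\ell}$.

(b) If $N\ge q^{13}e^\ell$, then $\mathrm E R_N(\mathbf y)\ge\Pr[J(\mathbf X)<\ell]-o(1)$ as $q\to\infty$, uniformly in $\mathbf y,\ell,N$.

**Proof.** (a) Fix $V$ and a point $\mathbf x$ with $I(\mathbf x)>\ell$, and let $\theta$ witness this inequality. The function $\mathbf v\mapsto\mathrm E e^{\langle\theta,\omega\mathbf v\rangle}$ is convex and permutation-invariant, so its maximum on $K(\mathbf y)$ is attained at $\mathbf y$. If $\mathbf x\in\operatorname{conv}(\omega V)$, then $\langle\theta,\omega\mathbf v\rangle\ge\langle\theta,\mathbf x\rangle$ for some $\mathbf v\in V$. By Markov's inequality this has probability at most $Ne^{-\ell}$. Now integrate over $\mathbf x$, noting that all the sets $\operatorname{conv}(\omega V)$ have the same volume.

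(b) The cone of ordered vectors in $\mathcal M$ is generated by unit vectors whose inner products are at least $1/(q-1)$ ([P], (36)–(37) and the proof of Lemma 2.3). Hence
$$\max_\omega\langle\theta,\omega\mathbf x\rangle\ge\|\theta\|\,\|\mathbf x\|/q\qquad(\theta,\mathbf x\in\mathcal M).\tag{1}$$
In particular $K(\mathbf y)$ contains the centered ball of radius $\|\mathbf y\|/q$, so $\|\mathbf X\|\ge\|\mathbf y\|/(2q)$ except with probability at most $2^{1-q}$.

Fix $\mathbf x$ with $\|\mathbf x\|\ge\|\mathbf y\|/(2q)$ and $J(\mathbf x)<\ell$, and take corresponding $\nu,\mathbf z$. Retain each $\omega_i$ with probability $q!\,\nu(\omega_i)e^{-\ell}$. The retained permutations are independent with law $\nu$, and there are at least $q^{12}$ of them except with probability $e^{-q^{13}/8}$. Apply Hoeffding's inequality to each coordinate of the average of the retained $\omega_i\mathbf y$. It shows that the random hull contains a point within $q^{-9/2}\|\mathbf y\|$ of $\mathbf z$, except with total probability at most $(2q+1)e^{-q^2/2}$.

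By symmetry and a union bound, with probability $1-o(1)$ the same is true of all permutations of $\mathbf z$ at once. On unit vectors, the support function of $K(\mathbf z)$ is at least that of $K(\mathbf x)$, which is at least $\|\mathbf y\|/(2q^2)$ by (1). The hull therefore contains $(1-2q^{-5/2})\mathbf x$. Integrate over $\mathbf x$ and use $(1-2q^{-5/2})^{q-1}\to1$. □

Both costs are permutation-invariant, so from now on $\mathbf x$ and $\mathbf X$ are replaced by their ordered rearrangements. Define the partial sums, *slacks*, and *gaps*
$$L_k(\mathbf x)=\sum_{i\le k}x_i,\qquad D_k=L_k(\mathbf x)-L_k(\mathbf y),\qquad h_j=x_{j+1}-x_j,\qquad g_j=y_{j+1}-y_j.$$
By Rado's theorem on majorization [MO], for $\mathbf z\in\mathcal M$,
$$L_k(\mathbf z)\le L_k(\mathbf x)\ \text{ for all }k\quad\Longrightarrow\quad\mathbf x\in K(\mathbf z),\tag{2}$$
and the converse holds if $\mathbf z$ is ordered.

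Write $\Delta f_k=f_{k+1}-2f_k+f_{k-1}$. Since $\Delta L_k(\mathbf x)=h_k$, the chord of $L(\mathbf x)$ over $[u,v]$ exceeds $L_k(\mathbf x)$ at $k\in[u,v]$ by
$$\sum_{u<j<v}\Gamma^{uv}_{kj}h_j,\qquad\text{where}\quad\Gamma^{uv}_{kj}=\frac{(\min(j,k)-u)(v-\max(j,k))}{v-u}.\tag{3}$$
With $\Gamma=(\Gamma^{0q}_{kj})_{0<j,k<q}$ this gives $D=\Gamma(\mathbf g-\mathbf h)$. The gap vector of $\mathbf X$ is thus uniform on
$$Q(\mathbf g)=\{\mathbf h\ge0\mid\Gamma\mathbf h\le\Gamma\mathbf g\},\qquad\text{and}\qquad\operatorname{Vol}K(\mathbf y)=q!\,q^{-1/2}\operatorname{Vol}Q(\mathbf g).\tag{4}$$

Call an integer interval $(u,v]\subset(0,q]$ *admissible* for $\mathbf x$ if the chord of $L(\mathbf y)$ over $[u,v]$ nowhere exceeds $L(\mathbf x)$. Shuffling $y_{u+1},\dots,y_v$ uniformly replaces $L(\mathbf y)$, on average, by this chord. Intervals of length 1 are admissible, and by convexity so are subintervals of admissible intervals. By (3),
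$$\min(D_u,D_v)\ge(v-u)\sum_{u<j<v}h_j\quad\Longrightarrow\quad(u,v]\text{ is admissible}.\tag{5}$$
For $0\le a<q$, let $\beta(a)$ be the greatest length of an admissible interval $(a,a+b]$.

**Lemma 2.3.** Let $(u,v]\subset(0,q]$ have length $n$, and let $1\le t\le n$. Then $(u,v]$ can be partitioned into admissible intervals whose lengths $b_i$ satisfy
$$\sum_i\log b_i!\ \ge\ n\log t-\sum_{u\le a<v}\log^+\frac t{\beta(a)}-3n.$$
In particular, for $1\le t\le q$,
$$J(\mathbf x)\le q\log\frac qt+\sum_{a=0}^{q-1}\log^+\frac t{\beta(a)}+3q.\tag{6}$$

**Proof.** Put $a_0=u$, $a_{i+1}=\min(a_i+\beta(a_i),v)$, and $b_i=a_{i+1}-a_i$, with $b_i=0$ once $v$ is reached. Since $a+\beta(a)$ is nondecreasing, $\min(\beta(a),v-a)\le b_i+b_{i+1}$ for $a_i\le a<a_{i+1}$. Hence
$$\sum_{u\le a<v}\log\min(\beta(a),v-a)\le\sum_ib_i\log(b_i+b_{i+1})\le\sum_ib_i\log b_i+n\le\sum_i\log b_i!+2n.$$
Now use $\min(\beta(a),v-a)\ge\min(\beta(a),t)(v-a)/n$ and $n!\ge(n/e)^n$. For (6), partition $(0,q]$ in this way, shuffle the parts independently, and apply (2). □

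We shall also use the following standard fact ([LV], Lemma 5.5).

(F) *If a linear functional of a log-concave random vector has standard deviation $s>0$, then its density is at most $C/s$.*

## 3. The regular configuration needs the fourth root of its permutations.

Let $B$ be a standard Brownian bridge on $[0,1]$, and define
$$G(t)=\int_0^tB-t\int_0^1B,\qquad\gamma=\exp\int_0^1\log\big(G(t)-\min G\big)\,dt,\qquad\Psi(\alpha)=\Pr\big[4\pi e\,\gamma\,\alpha^2\ge1\big].$$

**Proposition 3.1.** The function $\Psi$ is continuous and increases strictly from 0 to 1 on $(0,\infty)$. If $q\to\infty$ and $N^{1/q}/q^{1/4}\to\alpha\in(0,\infty)$, then
$$R_N^*(\bar{\mathbf y})\to\Psi(\alpha)\qquad\text{and}\qquad R_N(\bar{\mathbf y})\overset p\to\Psi(\alpha).$$

The proof has two parts. We first describe the slacks of a typical point, and then express both costs in terms of the slacks.

Take $\mathbf y=\bar{\mathbf y}$ throughout this section. Let $Y_q\in C[0,1]$ interpolate linearly the values $Y_q(k/q)=q^{-3/2}D_k$, and set
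$$A_q=q^{-1/2}\max_k|D_k-D_{k-1}|,\qquad T_q=\frac1q\sum_{k=0}^{q-1}\Big(\log^+\frac{q^{3/2}}{D_k\vee1}\Big)^2.$$
Extend $G$ periodically. A continuous Gaussian process on a compact metric space whose increments are nondegenerate has a.s. a unique minimizer ([KP], Lemma 2.6). Thus $G$ has a unique minimizer $\tau$ modulo 1, and $Y(t):=G(\tau+t)-G(\tau)$ is positive on $(0,1)$.

**Lemma 3.2.** For $\mathbf x=\mathbf X$, we have $Y_q\overset d\to Y$ in $C[0,1]$, the sequence $A_q$ is tight, and $\mathrm ET_q\le C$. Moreover $0<\gamma<\infty$ a.s.

The proof uses a cyclic shift in the manner of Vervaat [V]. A related scaling limit, for the ordered lattice points of the regular permutohedron, is due to Donderwinkel and Kolesnik [DK].

**Proof.** Let $(h_1,\dots,h_q)$ be uniform on the simplex $\{h_j\ge0,\ \sum h_j=q\}$ and extend it periodically. Let $(G_k)$ be the periodic solution of $\Delta G_k=h_k-1$ with $G_0=0$.

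Here $g_j\equiv1$, and points of $Q(\mathbf g)$ have $\sum_{j<q}h_j\le q-1$. So $Q(\mathbf g)$ is identified with the part of the simplex on which $(G_k)$ is minimal at $k=0$, and on that part $D_k=G_k$. The minimizer $\tau_q$ is a.s. unique modulo $q$, and cyclic shifts preserve the uniform distribution. Therefore
$$(D_k)_k\overset d=(G_{\tau_q+k}-G_{\tau_q})_k.$$
If $S_k=\sum_{j=1}^k(h_j-1)$, then $G_{k+1}-G_k=S_k-q^{-1}\sum_{j=0}^{q-1}S_j$. The $h_j$ are independent standard exponentials divided by their average, so Donsker's theorem gives $q^{-1/2}S_{\lfloor qt\rfloor}\overset d\to B(t)$. The first two assertions follow by continuous mapping.

Next we show that
$$\Pr[G_k-\min_i G_i\le r]\le C(r/q^{3/2})^{2/9}\qquad(r\ge1).\tag{7}$$
We may assume that $k=0$ and $r\le(q/8)^{3/2}$. Put $j=\lceil r^{2/3}\rceil$ and $W=G_j+G_{-j}$. The event in (7) implies $-r\le G_j\le W+r$. Now
$$W=\sum_{|i|<j}(j-|i|)(h_i-1),\qquad G_j=-\sum_i\Gamma_{ji}(h_i-1),$$
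and $\operatorname{Var}\sum_{i=1}^qa_ih_i=\frac q{q+1}\sum(a_i-\bar a)^2$. Hence $\mathrm EW^2\le Cr^2$ and $\operatorname{Var}G_j\ge cj^2q$. By Chebyshev's inequality and (F), for $w\ge1$ the probability in (7) is at most
$$\Pr[W>wr]+\Pr[|G_j|\le2wr]\le Cw^{-2}+Cw\,r^{1/3}q^{-1/2}.$$
The choice $w=(r^{1/3}q^{-1/2})^{-1/3}$ gives (7).

Integrating (7) yields $\mathrm ET_q\le C$. By Fatou's lemma $\log Y$ is a.s. integrable, and $\int\log Y=\log\gamma$. □

**Lemma 3.3.** As $n\to\infty$, uniformly for $n^{2/3}\le\sigma\le n^{9/10}$, the set
$$\Omega_{n,\sigma}=\Big\{\omega\in S_n\ \Big|\ \sum_i(\omega(i)-i)^2\le n\sigma^2\Big\}$$
has at least $(2\pi\sigma^2/e)^{n/2}e^{-o(n)}$ elements.

**Proof.** Fix $\epsilon\in(0,1)$ and put $s=(1-\epsilon)\sigma$, $m=\sigma\log n$. Let $W_i=i+sZ_i$ with independent standard normal $Z_i$, and let $\omega(i)$ be the rank of $W_i$. With probability tending to 1,
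$$\max_i|sZ_i|\le m,\qquad\Big|\sum_i Z_i^2-n\Big|\le n^{2/3},\qquad\max_{t=1,\dots,n}\Big|\#\{i\mid W_i\le t\}-\sum_i\Phi\Big(\frac{t-i}s\Big)\Big|\le n^{3/5},$$
the last by Hoeffding's inequality. For $m\le t\le n-m$ the last sum is $t+O(1)$.

On this event the $j$th order statistic is within $m$ of $j$ for every $j$, and within $O(n^{3/5})$ of $j$ when $2m\le j\le n-2m$. Thus
$$\sum_i(W_i-\omega(i))^2=O(n^{11/5}+m^3)=o(n\sigma^2),$$
and $\omega\in\Omega_{n,\sigma}$ by the triangle inequality.

On the same event, the density of $\mathbf W$ is $(2\pi es^2)^{-n/2}e^{o(n)}$ and $\mathbf W\in[-m,n+m]^n$. Each rank order occupies volume $(n+2m)^n/n!=e^{n+o(n)}$ in this cube. Hence $|\Omega_{n,\sigma}|\ge(2\pi es^2)^{n/2}e^{-n-o(n)}$. Let $\epsilon\to0$. □

**Lemma 3.4.** Consider deterministic points $\mathbf x\in K(\bar{\mathbf y})$ along a sequence $q\to\infty$. Suppose that $A_q$ and $T_q$ are bounded and $Y_q\to Y$ uniformly, where $Y>0$ on $(0,1)$ and $\log Y$ is integrable. Then
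$$I(\mathbf x)\ge\Lambda_q-o(q),\qquad J(\mathbf x)\le\Lambda_q+o(q),\qquad\text{where}\quad\Lambda_q=\frac q4\log q-\frac q2\int_0^1\log(4\pi eY).$$

**Proof.** Constants may depend on the sequence.

*The lower cost.* Let $f=Y+\epsilon$, extended to $\mathbb R$ by the value $\epsilon>0$. Choose $\Theta$ with $\Theta''(s)=1/(2q^{3/2}f(s/q))$, and put
$$\theta_i=\Theta'(i),\qquad\chi_i(s)=\Theta(s)-\Theta(i)-\theta_i(s-i)\ge0.$$
For large $q$, summation by parts gives $\langle\theta,\bar{\mathbf y}-\mathbf x\rangle=\sum_k(\theta_{k+1}-\theta_k)D_k\le q/2$. Also $\langle\theta,\bar{\mathbf y}-\omega\bar{\mathbf y}\rangle=\sum_i\chi_i(\omega(i))$. Therefore
$$I(\mathbf x)\ge-\frac q2+\log q!-\log Z,\qquad Z:=\sum_{\omega\in S_q}\prod_ie^{-\chi_i(\omega(i))}.\tag{8}$$

Partition $\{1,\dots,q\}$ into intervals $E$ of length comparable to $\sqrt q$. Recording only the interval that contains each $\omega(i)$ identifies $\prod_E|E|!$ permutations, and each $E$ is recorded $|E|$ times. Thus
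$$Z\le\prod_E\frac{|E|!}{|E|^{|E|}}\cdot\prod_i\Big(\sum_E|E|\max_{j\in E}e^{-\chi_i(j)}\Big).$$
The first product is $e^{-q+o(q)}$. Since $e^{-\chi_i}$ is unimodal with maximum 1, the $i$th sum is at most $\int e^{-\chi_i}+O(\sqrt q)$.

The function $f$ is uniformly continuous and bounded away from 0 and $\infty$. Hence the substitution $s=i+q^{3/4}z$ shows, uniformly in $i$, that
$$\int e^{-\chi_i}=(1+o(1))\big(4\pi q^{3/2}f(i/q)\big)^{1/2}.$$
Insert these estimates in (8) and let $\epsilon\to0$.

*The upper cost.* Fix $\delta\in(0,\frac14)$ and a finite partition of $[\delta,1-\delta]$ into intervals. After multiplication by $q$ and rounding, this divides $(0,q]$ into two end intervals and a fixed number of central intervals. We permute each of these independently, in such a way that the mean increase of every $L_k$ is at most $D_k$. By (2), the resulting law $\nu$ is allowed in the definition of $J(\mathbf x)$.

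On a central interval $E$, put $\sigma^2=2\min_{k\in E}D_k$ and $n=\lfloor q^{9/10}\rfloor$, so that $\sigma$ is comparable to $n^{5/6}$. Cut $E$ at the points of a uniformly chosen residue class modulo $n$. Apply independent uniform elements of $\Omega_{n,\sigma}$ to the complete blocks of length $n$, and fix the at most $2n$ remaining indices.

For $\omega\in\Omega_{n,\sigma}$, the numbers $d_j=\sum_{i\le j}(\omega(i)-i)$ are nonnegative and
$$\sum_{j=1}^nd_j=\tfrac12\sum_i(\omega(i)-i)^2\le n\sigma^2/2.$$
The position of $k$ in its block is uniform, so the mean increase of $L_k$ is at most $\sigma^2/2\le D_k$. By Lemma 3.3, each permutation of $E$ has probability at most
$$\Big(\frac{4\pi}e\min_{k\in E}D_k\Big)^{-|E|/2}e^{o(q)}.\tag{9}$$

On an end interval we use Lemma 2.3. Over $(a,a+b]$, the chord exceeds $L(\bar{\mathbf y})$ by at most $b^2/8$, while $D_k\ge D_a-Cb\sqrt q$. Since also $D_a\le C(q-a)\sqrt q$, every positive integer $b\le cD_aq^{-3/4}$ gives an admissible interval. Hence $\beta(a)\ge c(D_a\vee1)q^{-3/4}$.

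With $t=q^{3/4}$, the Cauchy–Schwarz inequality and the bound on $T_q$ show that the sum of $\log^+(t/\beta(a))$ over an end interval $E$ is at most $C\sqrt\delta\,q$. Shuffling the parts supplied by Lemma 2.3 thus gives each permutation of $E$ probability at most
$$q^{-3|E|/4}e^{C\sqrt\delta\,q}.\tag{10}$$

Multiply the bounds (9) and (10), and use $\log q!=q\log q-q+o(q)$. Refining the partition and then letting $\delta\to0$ gives $J(\mathbf x)\le\Lambda_q+o(q)$. □

**Proof of Proposition 3.1.** We begin with $\Psi$. Let $\psi$ be smooth and periodic, zero on $[0,\frac12]$, and positive on $(\frac12,1)$. Since $\psi'$ lies in the Cameron–Martin space of $B$, we can write $G=G^\circ+\zeta\psi$, where $\zeta$ is a nondegenerate normal variable independent of $G^\circ$.

Given $G^\circ$, the values of $\zeta$ for which $G$ attains its minimum on $[0,\frac12]$ form a half-line or the empty set. On this half-line $\min G$ is constant. Hence $\gamma$, once positive, increases continuously and strictly to $\infty$ with $\zeta$. The same argument applies with the two halves of the circle interchanged. It follows that $\gamma$ has no atoms.

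Also, for each $t>0$ we have $\gamma\le2\max|G|<t$ with positive probability. Increasing $\zeta$ then shows that every open interval above $t$ has positive probability. This proves the assertions about $\Psi$.

By Lemma 3.2, every subsequence has a further subsequence along which $(Y_q,A_q,T_q)$ converges in distribution. By Skorokhod's theorem we may take this convergence to be almost sure, so Lemma 3.4 applies with $\Lambda_q=\frac q4\log q-\frac q2\log(4\pi e\gamma)$. Use Lemma 2.2 with $\ell=\log N\pm\epsilon q$ and let $\epsilon\to0$. Because $\Psi$ is continuous,
$$\limsup R_N^*\le\Psi(\alpha)\le\liminf\mathrm ER_N.$$
As $R_N\le R_N^*$, both limits follow. □

## 4. No configuration needs more than the two-fifths power.

**Proposition 4.1.** There is an absolute constant $C$ such that, if $N\ge(Cq^{2/5})^q$, then
$$\inf_{\mathbf y}\mathrm ER_N(\mathbf y)\to1\qquad(q\to\infty),$$
the infimum being over all configurations.

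The cyclic symmetry of §3 is no longer available. We compare the gaps of $\mathbf X$ with independent exponential variables, chosen by the maximum entropy principle of Barvinok and Hartigan [BH].

**Lemma 4.2.** Every configuration has a concave sequence $\lambda_0,\dots,\lambda_q$, zero at both ends and positive elsewhere, such that
$$\mathbf m:=(1/\lambda_j)_{0<j<q}\in Q(\mathbf g)\qquad\text{and}\qquad\sum_j\lambda_jh_j\le q\ \text{ on }Q(\mathbf g).\tag{11}$$
For any such sequence, the law of the gap vector of $\mathbf X$ is at most $e^{Cq^{1/5}}\mu$, where $\mu$ is the product of the exponential laws with rates $\lambda_j$.

**Proof.** Let $\mathbf m$ maximize $\sum\log h_j$ on $Q(\mathbf g)$. The first-order condition gives $\sum\lambda_jh_j\le q-1$ on $Q(\mathbf g)$. Increasing one slack $D_k$ slightly keeps us in $Q(\mathbf g)$, and changes $\sum\log h_j$ at the rate $\Delta\lambda_k$. Hence $\Delta\lambda_k\le0$.

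If (11) holds, the density of $\mu$ on $Q(\mathbf g)$ is at least $e^{-q}\prod\lambda_j$. Moreover $Q(\mathbf g)\supset Q(\mathbf m)$, so Proposition A.1 in the Appendix gives $\operatorname{Vol}Q(\mathbf g)\ge e^{q-Cq^{1/5}}/\prod\lambda_j$. □

For the rest of this section, scale $\mathbf y$ so that $\max\lambda_j=1$. By concavity,
$$\min(j,q-j)/q\le\lambda_j\le1.\tag{12}$$

**Lemma 4.3.** With probability $1-o(1)$, uniformly in $\mathbf y$, the slacks of $\mathbf X$ satisfy
$$\#\{k\mid D_k\le r\}\le Cq\,(r/q^{6/5})^{2/9}\qquad\text{for all }1\le r\le q^{6/5}.$$

**Proof.** It suffices to treat the $O(\log q)$ values $r=2^{-i}q^{6/5}\ge1$. For large constants $C_1,C_2$ put
$$\delta=C_1(r/q^{6/5})^{2/9},\qquad n=\lceil C_2r^{2/3}/\delta^2\rceil,\qquad p=\lfloor\delta q/(3n)\rfloor.$$
We may assume $\delta\le1$. Then $n\le2C_2C_1^{-3}\delta q^{4/5}$, so $p\ge\lfloor C_1^3q^{1/5}/(6C_2)\rfloor$.

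Suppose that $0\le D_k\le r$ for more than $\delta q$ indices. Some residue class modulo $n$ contains $3p$ of them. Group these, in increasing order, into $p$ triples $u<k<v$. The number of possible systems of triples is at most
$$n\binom{\lfloor2q/n\rfloor}{3p}\le q(C/\delta)^{3p}.$$
By (3), each triple satisfies
$$\Big|\sum_{u<j<v}\Gamma^{uv}_{kj}(h_j-g_j)\Big|\le r.\tag{13}$$

Under $\mu$ these $p$ sums are independent. The coefficients in (13) form a tent of height at least $n/2$ with slopes at most 1, and $\operatorname{Var}h_j\ge1$ by (12). Each sum therefore has variance at least $cn^3$. By (F), the event (13) has $\mu$-probability at most $Crn^{-3/2}\le C\delta^3C_2^{-3/2}$.

The total $\mu$-probability is thus at most $q(CC_2^{-3/2})^p\le qe^{-p}$, once $C_2$ is large. Finally choose $C_1$ so large that this outweighs the factor $e^{Cq^{1/5}}$ in Lemma 4.2. □

**Proof of Proposition 4.1.** Work on the event of Lemma 4.3 and put $t=q^{3/5}$. For an integer $1\le b\le t$ let $\delta=(b/t)^{1/2}$. We count the indices $a$ with $\beta(a)<b$.

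At most $C\delta q$ indices have $a<\delta q$ or $a+b>(1-\delta)q$. By (11) and (12), the gaps $h_j$ with $\delta q\le j\le(1-\delta)q$ sum to at most $q/\delta$. So at most $bq/(\delta t)=\delta q$ further indices have $\sum_{a<j<a+b}h_j>t$. For every other $a$, (5) shows that $(a,a+b]$ is admissible unless $\min(D_a,D_{a+b})<bt$. Lemma 4.3 with $r=bt$ now gives
$$\#\{a\mid\beta(a)<b\}\le Cq\,(b/t)^{2/9}.$$

Summing over $b=1,2,4,\dots\le t$ yields $\sum_a\log^+(t/\beta(a))\le Cq$. By (6), $J(\mathbf X)\le\frac25q\log q+Cq$, and Lemma 2.2(b) completes the proof. □

## 5. The normal and maximal configurations.

Up to a factor $C^q$, no configuration is harder to fill than the normal one.

**Proposition 5.1.** There is an absolute constant $c>0$ such that $R_N^*(\breve{\mathbf y})\to0$ if $N\le(cq^{2/5})^q$ and $q\to\infty$.

**Proof.** The function $\varphi=\Phi'\circ\Phi^{-1}$ is concave, and $(\Phi^{-1})'=1/\varphi$ is convex. Hence $\lambda_k=(q+1)\varphi\big(\frac{k+1/2}{q+1}\big)$ is a concave sequence with $g_k\ge1/\lambda_k$. Comparison of Riemann sums with $\int_0^1(\Phi^{-1})^2=1$ gives
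$$\|\breve{\mathbf y}\|^2=q+O(\log q),\qquad\sum_{0<k<q}\log\lambda_k=q\log q-\frac q2\log(2\pi e)+O(\log q).$$
By (4) and Proposition A.1,
$$\operatorname{Vol}K(\breve{\mathbf y})\ge(2\pi e)^{q/2}e^{-Cq^{1/5}}.$$

A ball of radius $\rho$ in $\mathcal M$ has volume at most $(2\pi e\rho^2/(q-1))^{(q-1)/2}$. For a large constant $C_1$, the points with $\|\mathbf x\|^2\le q-C_1q^{1/5}$ therefore form a vanishing fraction of $K(\breve{\mathbf y})$.

To the remaining points we apply Elekes's argument [E]. If $\mathbf x\in\operatorname{conv}V$, some $\mathbf v\in V$ has $\langle\mathbf v,\mathbf x\rangle\ge\|\mathbf x\|^2$, and so $\|\mathbf v-\mathbf x\|^2\le\|\breve{\mathbf y}\|^2-\|\mathbf x\|^2\le Cq^{1/5}$. Consequently
$$R_N^*(\breve{\mathbf y})\le o(1)+Ne^{Cq^{1/5}}(Cq^{-4/5})^{(q-1)/2},$$
which tends to 0 if $c$ is small. □

**Proposition 5.2.** Let $q\to\infty$. There is an absolute constant $C$ such that $R_N(\hat{\mathbf y})\overset p\to1$ if $N\ge C^q$. For each fixed $\epsilon\in(0,1)$, $R_N^*(\hat{\mathbf y})\to0$ if $N\le(2-\epsilon)^q$.

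The choice of $\lambda$ below is a discrete form of an observation in [DSS]: the best log-concave approximation to Student's $t_2$ law is a Laplace law.

**Proof.** Here $(\Gamma\mathbf g)_k=-L_k(\hat{\mathbf y})=\sqrt{k(q-k)}$. Let $k_0=\lfloor q/2\rfloor$ and
$$\lambda_j=\min(j,q-j)=\Gamma_{k_0j}+\Gamma_{q-k_0,j}.$$
Then $\sum\lambda_jh_j\le q$ on $Q(\mathbf g)$. For $1\le k\le q/2$ put $s=k/q$ and $w=\log(1/(2s))$. Since $\Gamma_{kj}+\Gamma_{k,q-j}=\min(k,\lambda_j)$,
$$(\Gamma\mathbf m)_k=\frac12\sum_j\frac{\min(k,\lambda_j)}{\lambda_j}\le qs(1+w),\qquad(\Gamma\mathbf m)_{k_0}=\frac{q-1}2.$$
Furthermore,
$$s(1-s)-s^2(1+w)^2=s^2(2e^w-2-2w-w^2)\ge\tfrac13s^2(1-2s)^3=:\rho(s).$$
Extend $\rho$ by $\rho(1-s)=\rho(s)$. Because $\sqrt{s(1-s)}\le\frac12$, it follows that $(\Gamma\mathbf g-\Gamma\mathbf m)_k\ge q\rho(k/q)$ for all $k$. In particular (11) holds.

Under $\mu$, $(\Gamma\mathbf h)_k$ is a combination of independent standard exponentials with coefficients $\Gamma_{kj}/\lambda_j\in[0,1]$. By Bernstein's inequality it is within $q^{2/3}$ of its mean, except with probability $2e^{-cq^{1/3}}$. By Lemma 4.2, with probability $1-o(1)$ the slacks of $\mathbf X$ satisfy
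$$D_k\ge q\rho(k/q)-q^{2/3}\ \text{ for all }k,\qquad D_{k_0}\le q^{2/3}+1.\tag{14}$$

A chord over an interval of length $b$ exceeds $L(\hat{\mathbf y})$ by at most $\sqrt{qb}$, and $\rho$ is Lipschitz. Thus (14) gives $\beta(a)\ge cq\rho(a/q)^2$ whenever $\rho(a/q)\ge2q^{-1/3}$. This excludes only $O(q^{8/9})$ indices. Since $\log\rho$ is integrable and piecewise monotone, (6) with $t=q$ gives $J(\mathbf X)\le Cq$. The first assertion follows from Lemma 2.2(b).

For the second, take $\theta_i=-q^{1/6}$ for $i\le k_0$ and $\theta_i=0$ otherwise. By (14),
$$I(\mathbf X)\ge-o(q)-\log\mathrm E\exp\big\{-q^{1/6}\big(L_{k_0}(\omega\hat{\mathbf y})-L_{k_0}(\hat{\mathbf y})\big)\big\}.$$
All gaps of $\hat{\mathbf y}$ are at least $2/q$. If $\omega$ moves $p$ indices out of $\{1,\dots,k_0\}$, the difference in the exponent is therefore at least $2p^2/q$. Permutations with $p>q^{0.95}$ contribute at most $e^{-q}$ to the expectation. The others have total probability $e^{o(q)}/\binom q{k_0}$. Hence $I(\mathbf X)\ge q\log2-o(q)$, and Lemma 2.2(a) applies. □

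## 6. Comparisons and concluding remarks.

For fixed $p\in(0,1)$, let $N_p$ be the least $N$ with $R_N^*\ge p$. Table 1 summarizes §§3–5. Every entry remains valid if $R_N^*$ is replaced by $\mathrm ER_N$.

| configuration | $\log N_p$ as $q\to\infty$ |
|---|---|
| maximal | between $(\log2-o(1))q$ and $Cq$ |
| regular | $\frac14q\log q+q\log\Psi^{-1}(p)+o(q)$ |
| normal | $\frac25q\log q+O(q)$ |
| arbitrary | at most $\frac25q\log q+Cq$ |

Table 1: The number of points needed to fill a fraction $p$ of the permutohedron.

By [Pi], the coefficient of $q\log q$ for random points of the sphere is $\frac12$, so no permutohedron is nearly as hard to fill as the ball. The maximal configuration is the most spherical one when judged by empty caps, yet it is by far the easiest of the three to fill.

**Remark 6.1.** For random vertices of the cube, the base of the exponential threshold does not depend on $p$. For the regular permutohedron, raising the filled fraction from 50% to 51% multiplies the number of points required by a factor exponential in $q$. The reason is that the cost of a typical point depends, at order $q$, on the random profile $Y$ of its slacks. □

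The terms of order $q$ for the other two configurations have not been determined here.

*Question 2: Do $N_p^{1/q}$ for the maximal configuration and $N_p^{1/q}/q^{2/5}$ for the normal configuration converge? If so, do the limits depend on $p$?*

## Appendix. A volume inequality.

The following inequality was used in Lemma 4.2 and Proposition 5.1.

**Proposition A.1.** Let $\lambda_0,\dots,\lambda_q$ be nonnegative and concave, with $\lambda_j>0$ and $m_j=1/\lambda_j$ for $0<j<q$. Then
$$\operatorname{Vol}Q(\mathbf m)\ge e^{q-Cq^{1/5}}\prod_jm_j.$$

The proof imposes constraints at all dyadic scales, a device familiar from Gaussian small ball estimates [LS]. The next lemma takes the place of the correlation inequality used there.

**Lemma A.2.** Let $\mathbf H$ have independent exponential components, with mean vector $\mathbf a$. Let $f_1,\dots,f_p$ be linear functionals, one of them a nonzero multiple of the coordinate sum, and let $s_i^2=\operatorname{Var}f_i(\mathbf H)$. Then
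$$\operatorname{Vol}\{\mathbf h\ge0\mid|f_i(\mathbf h-\mathbf a)|\le1\text{ for all }i\}\ge\prod_j(ea_j)\prod_i(1+s_i)^{-C}.$$

**Proof.** Zero functionals may be discarded. The function
$$v(\mathbf t)=\operatorname{Vol}\{\mathbf h\ge0\mid|f_i(\mathbf h-\mathbf a)-t_i|\le1\text{ for all }i\}$$
is finite. It is log-concave, being a marginal of the indicator of a convex set [Pr].

Put $\xi_i=f_i(\mathbf H-\mathbf a)$ and let $\kappa_i$ be the integer nearest to $\xi_i$. The values of $\kappa$ divide the orthant into cells, and the cell containing $\mathbf H$ has volume at most $v(\xi)$. The entropy of a distribution on a set is at most the logarithm of its volume. Jensen's inequality therefore gives
$$\log v(0)\ge\mathrm E\log v(\xi)\ge\operatorname{Ent}(\mathbf H\mid\kappa)\ge\sum_j\log(ea_j)-\sum_i\operatorname{Ent}(\kappa_i).$$

Since $|\kappa_i|\le2|\xi_i|$, we have $\mathrm E|\kappa_i|\le\min(2s_i,4s_i^2)$. Comparison with the law on $\mathbb Z$ proportional to $(s_i/(1+s_i))^{|k|}$ yields
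$$\operatorname{Ent}(\kappa_i)\le\log(1+2s_i)+\mathrm E|\kappa_i|\log(1+1/s_i)\le C\log(1+s_i).\qquad\square$$

**Proof of Proposition A.1.** Split each half of $\{1,\dots,q-1\}$ into the intervals on which $2^i\le\min(j,q-j)<2^{i+1}$. Such an interval $E$, of length $n$, is at distance at least $n$ from 0 and $q$. Every nonnegative concave sequence $\phi_0,\dots,\phi_q$ varies on $E$ by a factor of at most 2. Also $\sum_E|E|^{1/5}\le Cq^{1/5}$.

The rows of $\Gamma$, extended by zero at 0 and $q$, are nonnegative and concave. It is thus enough to find, for each $E$, a set of nonnegative $(h_j)_{j\in E}$ of volume at least $e^{-Cn^{1/5}}\prod_E(em_j)$ on which
$$\sum_E\phi_jh_j\le\sum_E\phi_jm_j\qquad\text{for every such }\phi.\tag{15}$$
For bounded $n$ the box $\prod[0,m_j]$ will do.

For large $n$, relabel $E$ as $\{1,\dots,n\}$ and scale so that $1\le m_j\le2$. Put $\mathbf a=(1-C_1n^{-4/5})\mathbf m$, with $C_1$ to be chosen, and define
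$$S=\sum_{j=1}^n(h_j-a_j),\qquad Z_k=\sum_{j=1}^n(k-j)_+(h_j-a_j).$$
Let $n'\in[n,2n)$ be a power of 2, and let $b_*=n^{4/5}$. Impose the constraints $|S|\le1$, $|Z_{n'}|\le1$, and
$$|Z_{k-b}-2Z_k+Z_{k+b}|\le n^{6/5}\min(b/b_*,\,b_*/b)^{1/4}\tag{16}$$
for $b=1,2,4,\dots,n'/2$ and all odd multiples $k$ of $b$ in $(0,n')$.

For independent exponentials with means $a_j$, the second difference in (16) has standard deviation at most $Cb^{3/2}$. Divided by the right side of (16), this is at most
$$s_b=C\max\{(b/b_*)^{5/4},(b/b_*)^{7/4}\},\qquad\text{and}\qquad\sum_b\frac nb\log(1+s_b)\le C\frac n{b_*}=Cn^{1/5}.$$
The other two constraints contribute $O(\log n)$, and $\prod a_j\ge e^{-2C_1n^{1/5}}\prod m_j$. By Lemma A.2 the constrained set has the required volume.

On this set, successive midpoint interpolation gives $\max|Z_k|\le Cn^{6/5}$, with $C$ independent of $C_1$. Let $\phi^*=\max_E\phi_j$. The increments of $\phi$ within $E$ are monotone and at most $\phi^*/n$ in absolute value. Summing by parts twice,
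$$\sum_E\phi_j(h_j-a_j)=\phi_nS-(\phi_n-\phi_{n-1})Z_n+\sum_{1<k<n}Z_k\,\Delta\phi_k\le C\phi^*n^{1/5}.$$
On the other hand, $\sum_E\phi_j(m_j-a_j)\ge\frac12C_1\phi^*n^{1/5}$. Thus (15) holds once $C_1$ is large. □
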